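\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}

\begin{document}
\title[Blow-up for KdV with Neumann conditions]{Finite-time blow-up for the Korteweg--de Vries equation: the Neumann case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Korteweg--de Vries equation on $[0,L]$ with $u_{xx}=0$ at both ends and the single control $h=u_x(L,\cdot)$. We prove that a square integrable control can make a real solution blow up in finite time, starting from any constant $c>-1$ for which $L$ is not a critical length. In particular, at every noncritical length, blow-up can be produced from rest. The solution behaves like $(\ell-x)_+/(T-t)$, with $\ell\in(0,L)$ prescribed, and the control has norm at most $CL^{-3/2}$, where $C$ depends only on $\ell/L$. For every $L$ and suitable large data in $H^1$, the control can be taken arbitrarily small in $H^{s/3}$, for any $0\le s<1$. Hence the problem is not globally well-posed in $H^s$ for these $s$. On the half-line, for the equation without transport term, no control is needed: under the homogeneous condition $u_{xx}(0,t)=0$ there are smooth solutions, with arbitrarily small data in $L^2$, that blow up in finite time. The case $h=0$ on a bounded interval remains open.
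\end{abstract}
\maketitle

\section{Introduction}

The Korteweg--de Vries (KdV) equation describes long waves of small amplitude in a channel. Its real finite-energy solutions on the line or the circle exist for all time. The same holds on a bounded interval when $u(0,t)$, $u(L,t)$ and $u_x(L,t)$ are prescribed and regular enough \cite{BSZ,Fam07}, and on the right half-line with a Dirichlet condition \cite{Fam04}. The control theory of the Dirichlet problem began with Rosier's discovery of the critical lengths \cite{Rosier}; see \cite{CKN,NX,ZL} for recent results on the nonlinear system at those lengths.

For other boundary conditions the energy balance contains cubic boundary terms without a sign. Capistrano-Filho, Sun and Zhang \cite{CSZ1} proved local well-posedness for a large class of such conditions. Whether these problems are globally well-posed, or have solutions that blow up, is one of the open questions of their survey \cite{CSZ2}. For one of them, global existence for small data was proved in \cite{RUZ}.

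\subsection{Setting of the problem}

We consider the Neumann control system
\begin{equation}\label{sys}
\begin{cases}
u_t+u_x+uu_x+u_{xxx}=0, & \text{in }(0,L)\times(0,T),\\
u_{xx}(0,t)=u_{xx}(L,t)=0,\quad u_x(L,t)=h(t), & \text{in }(0,T),\\
u(x,0)=u_0(x), & \text{in }(0,L).
\end{cases}
\end{equation}
Each constant $c$ is a steady state. For $c>-1$ its critical lengths are
\[
\mathcal R_c=\Big\{\frac{2\pi\sqrt{m^2+ml+l^2}}{\sqrt{3(c+1)}};\ m,l\in\mathbb N^*\Big\}\cup\Big\{\frac{m\pi}{\sqrt{c+1}};\ m\in\mathbb N^*\Big\}.
\]

\begin{theorem}[Caicedo, Capistrano-Filho, Zhang {\cite[Theorem 1.1]{CCZ}}]\label{ccz}
Let $T>0$ and $c>-1$. The linearization of \eqref{sys} at $c$ is exactly controllable in $L^2(0,L)$, with controls in $L^2(0,T)$, if and only if $L\notin\mathcal R_c$.
\end{theorem}

Capistrano-Filho and da Silva \cite{CS} proposed to treat the critical lengths by moving from one constant state to another. They also state, in \cite[Section 2]{CS}, that \eqref{sys} has a solution on all of $[0,T]$ for every $u_0\in L^2(0,L)$ and $h\in L^2(0,T)$. Once the state is allowed to travel along the unbounded family of constants, the following questions arise.

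\medskip
\noindent\textbf{Question $\mathcal A$:} \emph{Can a control of finite energy drive \eqref{sys} from a steady state to a singularity?}

\medskip
\noindent\textbf{Question $\mathcal B$:} \emph{Can the boundary condition $u_{xx}(0,t)=0$ produce a singularity without any forcing?}

\subsection{Main results}

Write $\Z_{t_1,t_2}=C([t_1,t_2];L^2(0,L))\cap L^2(t_1,t_2;H^1(0,L))$. All solutions below are real.

\begin{definition}
A solution of \eqref{sys} \emph{blows up on $[0,\ell]$ at time $T$} if it belongs to $\Z_{0,T'}$ for every $T'<T$, stays bounded in $L^2(\ell',L)$ for every $\ell'\in(\ell,L)$, and satisfies
\[
(T-t)\,u(\cdot,t)\longrightarrow(\ell-x)_+\quad\text{in }L^2(0,L)\quad\text{as }t\uparrow T.
\]
\end{definition}

In that case $\|u(\cdot,t)\|_{L^2}\sim(\ell^3/3)^{1/2}(T-t)^{-1}$. Our first theorem answers Question $\mathcal A$.

\begin{theorem}\label{rest}
For every $\lambda\in(0,1)$ there is $C_\lambda>0$ with the following property. If $L>0$, $c>-1$ and $L\notin\mathcal R_c$, then there are $T>0$ and $h\in L^2(0,T)$, with
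\[
\|h\|_{L^2(0,T)}\le C_\lambda L^{-3/2},
\]
such that the solution of \eqref{sys} with $u_0\equiv c$ blows up on $[0,\lambda L]$ at time $T$.
\end{theorem}

One may take $u_0=0$ whenever $L\notin\mathcal R_0$. For any $L$ the excluded values of $c$ form a discrete set, so $u_0$ can be an arbitrarily small constant. On long intervals the control is small too. If large initial data are allowed, the control can be made small, and more regular, on every interval.

\begin{theorem}\label{small}
Let $0<\ell<L$, $0\le s<1$ and $\varepsilon>0$. There are $T\in(0,\varepsilon)$, $u_0\in H^1(0,L)$ and $h\in H^{s/3}(0,T)$, with $\|h\|_{H^{s/3}(0,T)}<\varepsilon$, such that the solution of \eqref{sys} blows up on $[0,\ell]$ at time $T$.
\end{theorem}

The space $H^{s/3}$ is the one that corresponds to data in $H^s$ in the local theory \cite{CSZ1}. Thus \eqref{sys} is not globally well-posed in $H^s(0,L)$ for any $L>0$ and any $s\in[0,1)$. In particular, the global existence statement of \cite{CS} is false. In its proof the time step depends on the size of the data, so the continuation argument does not apply. Existence on a fixed time interval for small data is not affected.

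Our last theorem answers Question $\mathcal B$ on the half-line.

\begin{theorem}\label{half}
There is $C_0>0$ such that, for every $\ell>0$, the problem
\begin{equation}\label{hl}
u_t+uu_x+u_{xxx}=0\quad(x>0),\qquad u_{xx}(0,t)=0,
\end{equation}
has, for some $T>0$, a solution $u\in C^\infty([0,\infty)\times[0,T))\cap C([0,T);L^2(0,\infty))$ with
\[
\|u(\cdot,0)\|_{L^2(0,\infty)}=C_0\ell^{-3/2},\qquad (T-t)u(\cdot,t)\longrightarrow(\ell-x)_+\ \text{ in }L^2(0,\infty)\ \text{ as }t\uparrow T.
\]
In particular, blow-up occurs for arbitrarily small data in $L^2(0,\infty)$.
\end{theorem}

Several kinds of singular KdV solutions were known before. Pokhozhaev \cite{Po1,Po2} obtained, by test functions, sufficient conditions for the nonexistence of global solutions of certain boundary value problems. Sakhnovich \cite{Sa} studied unbounded solutions in a quarter-plane under the two conditions $u(0,t)=u_{xx}(0,t)=0$. Complex solutions can blow up \cite{BW}, and real ones can lose smoothness by dispersive focusing while their $L^2$ norm stays constant \cite{BS}. As far as we know, none of these results gives blow-up for \eqref{sys} with $h\in L^2$, or for \eqref{hl}.

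\subsection{Heuristics and outline}

The function $u=(\ell-x)/(T-t)-1$ solves \eqref{sys}, but with $h=-1/(T-t)$, which is not even integrable. To obtain an admissible control we must bend this linear profile so that it stays bounded to the right of $\ell$. We use a solution of the Burgers equation whose terminal value grows like $(x-\ell)^{-1/\nu}$ as $x\downarrow\ell$. If $\nu<1/2$, dispersion remains a perturbation up to the blow-up time. The price is that the boundary condition is violated: $u_{xx}(0,t)$ has size $(T-t)^{\nu-1}$.

We correct this error backward in time. In that direction the flow is expanding, and the large boundary value $u(0,t)\approx\ell/(T-t)$ gives a strong damping at the boundary. The energy needed for the correction is then of order
\[
\int^T\frac{u_{xx}(0,t)^2}{u(0,t)}\,dt\approx\int^T(T-t)^{2\nu-1}dt,
\]
which is finite if $\nu>0$. The correction leaves the interval at $x=L$, and its Neumann trace there defines the control. On the half-line it never leaves, and it becomes part of the initial datum. Continuing backward, we steer the solution on the interval to a constant.

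Building a solution backward from its singularity is an idea of Merle \cite{Merle}. The dispersive corrections of the Burgers solution are those of the quasi-triviality expansion of KdV; see \cite{DLZ}. The weighted estimates go back to Kato \cite{Kato}. The motion along constants follows the idea of \cite{CS} and the quasi-static deformations of \cite{CT}.

Section \ref{s2} collects the local theory. Section \ref{s3} proves Theorems \ref{rest} and \ref{small}, and Section \ref{s4} proves Theorem \ref{half}. Section \ref{s5} lists what remains open.

\section{Background on the well-posedness theory}\label{s2}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and $L^\infty$ norms in $x$, and often use
\begin{equation}\label{agmon}
\|z\|_\infty^2\le C\big(\|z\|^2+\|z\|\,\|z_x\|\big).
\end{equation}
Consider the linear problem
\begin{equation}\label{lin}
z_t+z_{xxx}=f,\qquad z_{xx}(0,\cdot)=b_1,\quad z_x(L,\cdot)=b_2,\quad z_{xx}(L,\cdot)=b_3,\qquad z(\cdot,0)=z_0 .
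\end{equation}
The next statement is contained in \cite[Proposition 2.5]{CCZ}.

\begin{proposition}[Caicedo, Capistrano-Filho, Zhang]\label{wp}
For $z_0\in L^2(0,L)$, $f\in L^1(0,T;L^2(0,L))$ and $b_j\in L^2(0,T)$, problem \eqref{lin} has a solution $z\in\Z_{0,T}$ with
\[
\|z\|_{\Z_{0,T}}+\|z_x(0,\cdot)\|_{L^2(0,T)}\le C_T\Big(\|z_0\|+\|f\|_{L^1(0,T;L^2)}+\sum_j\|b_j\|_{L^2(0,T)}\Big).
\]
\end{proposition}

\begin{remark}\label{uniq}
If $z\in\Z_{0,T}$ solves the equation in \eqref{lin} in the sense of distributions, then $z\in H^3(0,L;H^{-1}(0,T))$, so the boundary conditions make sense. The solution is unique in this class. Indeed, if the data vanish, then $Z=\int_0^tz$ belongs to $C^1([0,T];L^2)\cap C([0,T];H^3)$ and solves the homogeneous problem. Hence $\frac d{dt}\|Z\|^2=-Z_x(0,t)^2$ and $Z=0$.
\end{remark}

For a smooth weight $\omega(x)$, the solution of \eqref{lin} satisfies
\begin{equation}\label{kato}
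\frac d{dt}\int\omega z^2+3\int\omega'z_x^2=\int\omega'''z^2+2\int\omega zf+\Big[\omega z_x^2-2\omega zz_{xx}+2\omega'zz_x-\omega''z^2\Big]_0^L .
\end{equation}
This follows by integration by parts for smooth data, and in general by density and Proposition \ref{wp}.

By \eqref{agmon},
\begin{equation}\label{bil}
\|yz_x\|_{L^1(0,T;L^2)}\le C(T^{1/2}+T^{1/4})\|y\|_{\Z_{0,T}}\|z\|_{\Z_{0,T}} .
\end{equation}
The contraction principle therefore gives a unique local solution when the terms $zz_x$ and $(Wz)_x$, with $W$ smooth, are added to \eqref{lin}. It depends smoothly on the data and continues as long as its $L^2$ norm stays bounded.

From now on we work with $w=1+u$, which solves
\begin{equation}\label{w}
w_t+ww_x+w_{xxx}=0,\qquad w_{xx}(0,t)=w_{xx}(L,t)=0 .
\end{equation}
A \emph{trajectory} on $[t_1,t_2]$ is a solution $w\in\Z_{t_1,t_2}$ of \eqref{w} whose \emph{input} $w_x(L,\cdot)$ is in $L^2(t_1,t_2)$. By Proposition \ref{wp}, its \emph{output} $w_x(0,\cdot)$ is also in $L^2(t_1,t_2)$. Trajectories can be concatenated. By Remark \ref{uniq}, the reversal
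\begin{equation}\label{rev}
w(x,t)\longmapsto w(L-x,T-t)
\end{equation}
maps trajectories to trajectories. If $g$ is the old output, the new input is $-g(T-t)$.

Finally, if $w$ is a trajectory on $(0,1)$, then $L^{-2}w(x/L,t/L^3)$ is a trajectory on $(0,L)$, and the $L^2$ norm of the input is multiplied by $L^{-3/2}$. This scaling preserves criticality of constant states and maps the profile $(\lambda-x)_+/(T-t)$ to $(\lambda L-x)_+/(L^3T-t)$. It therefore suffices to prove Theorems \ref{rest} and \ref{small} for $L=1$.

\section{Blow-up on a bounded interval}\label{s3}

In this section $L=1$.

\subsection{Auxiliary results}

We call a constant $K>0$ \emph{noncritical} if $1\notin\mathcal R_{K-1}$. Every $K\in(0,\pi^2)$ is noncritical. For a noncritical $K$, the map $(w(\cdot,0),h)\mapsto w(\cdot,1)$ is $C^1$ near $(K,0)$, and its derivative in $h$ is onto by Theorem \ref{ccz}. The implicit function theorem gives the following property:

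\begin{enumerate}
\item[(LC)] any two states close enough to $K$ in $L^2$ are joined by a trajectory on $[0,1]$, whose input tends to $0$ in $L^2$ as the two states tend to $K$.
\end{enumerate}

\begin{lemma}\label{const}
Any two noncritical constants $K_0,K_1>0$ are joined by trajectories whose inputs are arbitrarily small in $L^2$.
\end{lemma}

\begin{proof}
Assume $K_0\ne K_1$, and let $\gamma$ be small and of the sign of $K_0-K_1$. The function
\[
w=\frac{K_0+\gamma x}{1+\gamma t},\qquad 0\le t\le\frac{K_0/K_1-1}{\gamma},
\]
is a trajectory from $K_0+\gamma x$ to $K_1+\gamma K_1x/K_0$. The square of the $L^2$ norm of its input is $\gamma(1-K_1/K_0)$. Apply (LC) at both ends and let $\gamma\to0$.
\end{proof}

\begin{lemma}\label{relax}
There is $T_1\ge2$ such that every $w_0$ with $\|w_0-x/T_1\|\le T_1^{-2}$ is joined by a trajectory to some constant $k\in(0,\pi^2)$.
\end{lemma}

\begin{proof}
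Let $S(t)$ be the semigroup of \eqref{lin} with $f=0$ and $b_j=0$. It fixes constants and preserves the mean. It is a contraction, since $\frac d{dt}\|z\|^2=-z_x(0,t)^2$. By Proposition \ref{wp} and the Aubin--Lions lemma, the map $z_0\mapsto z\in L^2((0,1)\times(0,t))$ is compact. As $t\|S(t)z_0\|^2\le\int_0^t\|z\|^2$, the operator $S(t)$ is compact for $t>0$.

Let $\phi$ be an eigenfunction of the generator with a purely imaginary eigenvalue $i\mu$. The energy identity gives $\phi'(0)=0$. Then $p=\phi'$ solves $p'''+i\mu p=0$, with $p=p'=0$ at both ends. Multiplying by $x\bar p$ and taking real parts gives $\int|p'|^2=0$, so $\phi$ is constant. Hence $S(t)$ is exponentially stable on the functions of mean zero. Fix $T_0$ such that $S(T_0)$ has norm at most $1/4$ on that space.

Now let $w_0=k_0+z_0$ be small, with $k_0$ its mean, and solve \eqref{w} on $[0,T_0]$ with zero input. The function $z=w-k_0$ satisfies $z_t+z_{xxx}=-wz_x$. By Proposition \ref{wp} and \eqref{bil}, we get $\|z\|_{\Z_{0,T_0}}\le C\|z_0\|$ and
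\[
\|z(\cdot,T_0)-S(T_0)z_0\|\le C\|w_0\|\,\|z_0\| .
\]
Write $w_n=w(\cdot,nT_0)=k_n+z_n$, with $k_n$ the mean of $w_n$. As long as $w_n$ is small,
\[
\|z_{n+1}\|\le\big(\tfrac14+C\|w_n\|\big)\|z_n\|,\qquad|k_{n+1}-k_n|\le C\|w_n\|\,\|z_n\| .
\]
By induction, $\|w_n\|\le3\|w_0\|$ and $\|z_n\|\le2^{-n}\|w_0\|$ for all $n$. So $w_n$ converges to a constant $k$ with $|k-k_0|\le C\|w_0\|^2$. For the data in the statement, $k=\frac1{2T_1}+O(T_1^{-2})$, which lies in $(0,\pi^2)$ if $T_1$ is large. Property (LC) at $k$ joins $w_n$ to $k$ for large $n$.
\end{proof}

\subsection{Construction of the singular trajectory}

Fix $\ell\in(0,1)$ and $\nu\in(0,1/2)$, and put $x_*=1-\ell$ and $\zeta_0=x_*/2$. We construct the image under \eqref{rev} of the solution we are looking for. It is singular on $[x_*,1]$ at $t=0$, and what must be square integrable is its output. The construction involves a small parameter $\theta>0$, and we write $t_0=\theta/\zeta_0$. Constants may depend on $\ell$ and $\nu$. They do not depend on $\theta$ unless we say so.

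\begin{lemma}\label{approx}
For all small $\theta>0$ there is $W\in C^\infty([0,1]\times(0,\infty))$ such that, with
\[
E=W_t+WW_x+W_{xxx},\qquad a(t)=W_{xx}(1,t),
\]
the following properties hold.
\begin{enumerate}
\item[(i)] $W=x/(t+\theta)$ if $x\le\zeta_0$ or $t\ge t_0$. In particular, $E$ and $a$ vanish for $t\ge t_0$.
\item[(ii)] $0\le W\le CW_x$ and $W(1,t)\ge\ell/(2t)$.
\item[(iii)] $|E|+|E_t|\le C$, \ $|W_t|+|W_{xt}|\le Ct^{-2}$, \ and \ $|a|+t|a'|\le C\theta^{-\nu}t^{\nu-1}$.
\item[(iv)] For fixed $\theta$ and $t\downarrow0$, $tW\to(x-x_*)_+$ in $L^2(0,1)$, and $W$ stays bounded on $[0,x_1]$ for each $x_1<x_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We look for $W=\theta^{-1}U(x,\tau)$ with $\tau=t/\theta$. Then
\begin{equation}\label{resid}
E=\theta^{-2}(U_\tau+UU_x+\theta U_{xxx}).
\end{equation}

\emph{The Burgers solution.} Choose $F\in C^\infty([0,\infty))$ with $F'>0$, $F(\zeta)=\zeta$ on $[0,\zeta_0]$, and $F(\zeta)=x_*-\zeta^{-\nu}$ for large $\zeta$. For $\tau>0$ the relation
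\begin{equation}\label{char}
x=\tau\zeta+F(\zeta)
\end{equation}
defines $\zeta=U_0(x,\tau)\ge0$, and $\partial_\tau U_0+U_0\partial_xU_0=0$. We use $(\zeta,\tau)$ as coordinates. Let $\mathcal D$ be the derivative in $\tau$ at fixed $\zeta$, and put $J=\tau+F'(\zeta)$ and $\rho=1+\zeta$. Then
\[
\partial_x=J^{-1}\partial_\zeta,\qquad\partial_\tau=\mathcal D-\zeta\partial_x .
\]
Since $F'$ is comparable to $\rho^{-1-\nu}$,
\begin{equation}\label{eps}
J^{-1}\le C\rho^{1+\nu},\qquad\rho^{-3}J^{-2}\le C\rho^{2\nu-1}\le C .
\end{equation}

Let $S^{p,q}$ be the class of smooth functions $G(\zeta,\tau)$ with
\[
|\partial_\zeta^k\mathcal D^lG|\le C_{kl}\,\rho^{p-k}J^{-q-l}\qquad\text{for all }k,l\ge0 .
\]
Exponents add under multiplication. We have $U_0\in S^{1,0}$ and $F''\in S^{-2-\nu,0}$. Also $J^{-1}\in S^{0,1}$, because $\mathcal DJ=1$ and $|F^{(k+1)}|\le C_k\rho^{-k}J$. Hence $\partial_x$ maps $S^{p,q}$ to $S^{p-1,q+1}$, and $\partial_\tau$ maps it to $S^{p,q+1}$. If $q>1$, integration over $(\tau,\infty)$ at fixed $\zeta$ maps $S^{p,q}$ to $S^{p,q-1}$.

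\emph{The correctors.} For $j\ge1$ define
\[
G_j=\partial_x^2U_{j-1}+\frac12\sum_{i=1}^{j-1}U_iU_{j-i},\qquad U_j=\partial_x\int_\tau^\infty G_j(\zeta,\tau')\,d\tau' .
\]
By induction, $G_j\in S^{2-3j,2j}$ and $U_j\in S^{1-3j,2j}$. The integral $Z_j$ in this formula satisfies $\partial_\tau Z_j+U_0\partial_xZ_j=-G_j$, so
\[
\partial_\tau U_j+\partial_x(U_0U_j)+\partial_xG_j=0 .
\]
Since $\partial_x^2U_0=-F''J^{-3}$, all the $U_j$ with $j\ge1$ vanish for $\zeta\le\zeta_0$.

Take $N\ge4$ with $(1-2\nu)(N+1)\ge4$, and set $U=\sum_{j=0}^N\theta^jU_j$. In the parenthesis in \eqref{resid}, all orders up to $\theta^N$ cancel. What remains is a finite sum of terms $\theta^mR_m$, with $m\ge N+1$ and $R_m\in S^{1-3m,2m+1}$. By \eqref{eps},
\[
|R_m|+|\partial_\tau R_m|\le C\rho^{3+2\nu-(1-2\nu)m}\le C .
\]
This gives the bounds on $E$ and $E_t$.

\emph{The other properties.} For $x\le1$, relation \eqref{char} gives $\tau\zeta\le1$ and $F(\zeta)\le x$. So $\zeta\le\zeta_0$ if $x\le\zeta_0$ or $\tau\ge1/\zeta_0$. There $U=x/(\tau+1)$, which is (i).

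By \eqref{eps} and the vanishing of the correctors for $\zeta\le\zeta_0$,
\[
U=\zeta\,(1+O(\theta)),\qquad U_x=J^{-1}(1+O(\theta)).
\]
Moreover $\zeta J=\tau\zeta+\zeta F'\le C$ for $x\le1$, and $\tau\zeta=1-F(\zeta)\ge\ell$ at $x=1$. This proves (ii).

For the rest of (iii) we may assume $\tau\le1/\zeta_0$, by (i). Then $\rho\le C/\tau$ and $J\ge\tau$. By \eqref{eps}, $U$ is bounded in $S^{1,0}$ uniformly in $\theta$, so $|U_\tau|+|U_{x\tau}|\le C\tau^{-2}$. At $x=1$ we also have $\rho\ge\ell/\tau$. Since $\partial_x^2U_0\in S^{-2-\nu,3}$ and $\partial_x^2U_j\in S^{-1-3j,2j+2}$, we obtain there
\[
|U_{xx}|+\tau|U_{xx\tau}|\le C\Big(\tau^{\nu-1}+\sum_{j=1}^N\tau^{j-1}\Big)\le C\tau^{\nu-1}.
\]
Returning to the variable $t$ gives (iii).

Let $\tau\to0$. If $x\le x_1<x_*$, then $\zeta\le F^{-1}(x_1)$, so $U$ stays bounded. If $x>x_*$, then $\zeta\to\infty$ and $\tau\zeta=x-F(\zeta)\to x-x_*$. Also $0\le\tau\zeta\le1$, and $\tau|U_j|\le C\tau\rho^{2\nu}\le C\tau^{1-2\nu}$ for $j\ge1$. Since $tW=\tau U$, (iv) follows by dominated convergence.
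\end{proof}

By (ii) we can fix $\kappa\in(0,1]$, independent of $\theta$, with $\kappa W\le W_x/2$. Put $\omega=1+\kappa x$. The next estimate is the key point: its constant does not see the size of $W$, and the boundary datum enters with the small factor $t$.

\begin{lemma}\label{energy}
Let $0<t_1<t_2$, $V,z\in\Z_{t_1,t_2}$, $f\in L^1(t_1,t_2;L^2)$ and $b\in L^2(t_1,t_2)$. Suppose that
\[
z_t+z_{xxx}+\big((W+V)z\big)_x=f,\qquad z_{xx}(0,\cdot)=z_x(1,\cdot)=0,\quad z_{xx}(1,\cdot)=b .
\]
Then $Y=\int\omega z^2$ satisfies
\begin{equation}\label{en}
Y'+\frac12\int\omega W_xz^2+2\kappa\|z_x\|^2+\frac12z_x(0,t)^2\le C\big(1+\|V\|_\infty^2\big)Y+Ctb^2+C\|f\|\,Y^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
We omit the variable $t$. Since $W(0)=0$, identity \eqref{kato} gives
\begin{multline*}
Y'+3\kappa\|z_x\|^2+z_x(0)^2+\int(\omega W_x-\kappa W)z^2+\omega(1)W(1)z(1)^2\\
=-2\omega(1)z(1)b-2\kappa z(0)z_x(0)-2\int\omega z(Vz)_x+2\int\omega zf .
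\end{multline*}
On the left, $\omega W_x-\kappa W\ge\omega W_x/2$. On the right, Lemma \ref{approx}(ii) gives
\[
2|z(1)b|\le W(1)z(1)^2+\frac{b^2}{W(1)}\le W(1)z(1)^2+\frac{2t}{\ell}\,b^2 .
\]
Next, $2\kappa|z(0)z_x(0)|\le\frac12z_x(0)^2+2\|z\|_\infty^2$. An integration by parts and \eqref{agmon} give
\[
\Big|\int\omega z(Vz)_x\Big|\le C\|V\|_\infty\big(\|z\|^2+\|z\|\,\|z_x\|\big).
\]
We conclude by \eqref{agmon} and Young's inequality.
\end{proof}

\begin{proposition}\label{sing}
Let $T_1$ be given by Lemma \ref{relax}. If $\theta$ is small enough, there is $v\in\Z_{0,T_1}$ such that $w=W+v$ has the following properties.
\begin{enumerate}
\item[(a)] It is a trajectory on $[\delta,T_1]$ for every $\delta\in(0,T_1)$.
\item[(b)] Its output belongs to $L^2(0,T_1)$, and to $H^\sigma(0,t_0)$ for every $\sigma<2\nu/3$.
\item[(c)] $\|w(\cdot,T_1)-x/T_1\|\le T_1^{-2}$.
\end{enumerate}
\end{proposition}

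\begin{proof}
Take a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For $n\ge1$, put $t_n=2^{-n}t_0$ and $\chi_n(t)=\chi(t/t_n)$. Let $v_n$ vanish for $t\le t_n$ and solve
\begin{equation}\label{vn}
\begin{cases}
v_t+v_{xxx}+(Wv)_x+vv_x=-\chi_nE,\\
v_{xx}(0,\cdot)=v_x(1,\cdot)=0,\quad v_{xx}(1,\cdot)=-\chi_na .
\end{cases}
\end{equation}
Write $g_n=\partial_xv_n(0,\cdot)$. We assume $t_0\le1$.

\emph{Step 1: uniform bounds.} Apply Lemma \ref{energy} with $z=v_n$ and $V=v_n/2$. By \eqref{agmon},
\[
C\|v_n\|_\infty^2Y\le\kappa\|\partial_xv_n\|^2+C'(Y^2+Y^3).
\]
With Lemma \ref{approx}(i) and (iii), we obtain
\begin{equation}\label{ode}
Y'+\frac12\int\omega W_xv_n^2+\kappa\|\partial_xv_n\|^2+\frac12g_n^2\le C(1+Y^2)Y+C\theta^{-2\nu}t^{2\nu-1}\mathbf 1_{\{t<t_0\}} .
\end{equation}
The integral of the last term over $(0,t_0)$ is bounded independently of $\theta$, while $t_0\to0$ as $\theta\to0$. Gronwall's lemma and a continuity argument show that, for small $\theta$, the solution $v_n$ exists on $[0,t_0]$ and
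\begin{equation}\label{early}
Y(t)+\int_0^t\big(\|\partial_xv_n\|^2+g_n^2\big)\le C(t/\theta)^{2\nu},\qquad t\le t_0 .
\end{equation}

For $t\ge t_0$ we have $W_x=1/(t+\theta)$. By \eqref{ode}, the function $y=(t+\theta)^{1/2}Y$ satisfies
\[
y'\le C\Big(1+\frac{y^2}{t+\theta}\Big)y,\qquad y(t_0)\le C\theta^{1/2}.
\]
As long as $y\le\theta^{1/4}$ and $t\le T_1$, the integral of $y^2/(t+\theta)$ is at most $\theta^{1/2}\log(1+T_1/\theta)\le1$. Hence $y\le C'\theta^{1/2}$, with $C'$ depending on $T_1$, and this improves the bound $y\le\theta^{1/4}$ for small $\theta$. So $v_n$ exists on $[0,T_1]$, and
\begin{equation}\label{late}
\|v_n(\cdot,T_1)\|^2\le C'\theta^{1/2}.
\end{equation}

We now fix $\theta$ so small that $(C'\theta^{1/2})^{1/2}+\theta T_1^{-2}\le T_1^{-2}$. From here on constants may depend on $\theta$, but not on $n$. Integrating \eqref{ode} and using \eqref{early}, we get
\begin{equation}\label{zbound}
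\|v_n\|_{\Z_{0,t}}+\|g_n\|_{L^2(0,t)}\le Ct^\nu,\qquad t\le T_1 .
\end{equation}
In particular, $\int_0^{T_1}\|v_n\|_\infty^2\,dt\le C$.

\emph{Step 2: convergence.} Apply Lemma \ref{energy} to $z=v_{n+1}-v_n$, with
\[
V=\tfrac12(v_{n+1}+v_n),\qquad f=(\chi_n-\chi_{n+1})E,\qquad b=(\chi_n-\chi_{n+1})a .
\]
Both $f$ and $b$ vanish for $t\ge2t_n$, so $\int\|f\|\,dt\le Ct_n$ and $\int tb^2dt\le Ct_n^{2\nu}$. Gronwall's lemma gives
\begin{equation}\label{cauchy}
\|v_{n+1}-v_n\|_{\Z_{0,T_1}}+\|g_{n+1}-g_n\|_{L^2(0,T_1)}\le Ct_n^\nu .
\end{equation}
Thus $v_n\to v$ in $\Z_{0,T_1}$ and $g_n\to g$ in $L^2(0,T_1)$. On $[\delta,T_1]$ the limit solves \eqref{vn} with $\chi_n$ replaced by $1$. Since $W_{xx}(0,\cdot)=0$, the function $w=W+v$ solves \eqref{w}. Its input $W_x(1,\cdot)$ is smooth for $t>0$, and its output is $g+1/(t+\theta)$. This proves (a) and the first part of (b). Property (c) follows from \eqref{late}, Lemma \ref{approx}(i) and the choice of $\theta$.

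\emph{Step 3: regularity of the output.} For $0<\epsilon<t_n/2$, let $\delta_\epsilon\phi(t)=(\phi(t+\epsilon)-\phi(t))/\epsilon$ and $v_n^\epsilon(t)=v_n(t+\epsilon)$. The function $z=\delta_\epsilon v_n$ vanishes for $t\le t_n/2$. Lemma \ref{energy} applies to it on $[t_n/2,t_0]$, with
\[
V=\tfrac12(v_n+v_n^\epsilon),\qquad f=-\delta_\epsilon(\chi_nE)-\partial_x\big((\delta_\epsilon W)v_n^\epsilon\big),\qquad b=-\delta_\epsilon(\chi_na).
\]
By Lemma \ref{approx}(iii),
\[
|b|\le Ct^{\nu-2},\qquad\|f\|\le Ct^{-1}+Ct^{-2}\|v_n^\epsilon\|_{H^1}.
\]
By \eqref{zbound} and the Cauchy--Schwarz inequality, the integral of $\|v_n^\epsilon\|_{H^1}$ over $[t_{m+1},t_m]$ is at most $Ct_m^{\nu+1/2}$ for $0\le m\le n$. Summing over $m$,
\[
\int_{t_n/2}^{t_0}\|f\|\,dt\le Ct_n^{\nu-3/2},\qquad\int_{t_n/2}^{t_0}tb^2\,dt\le Ct_n^{2\nu-2}.
\]
Gronwall's lemma gives $\|\delta_\epsilon g_n\|_{L^2(0,t_0)}\le Ct_n^{\nu-3/2}$, uniformly in $\epsilon$. Hence $\|g_n\|_{H^1(0,t_0)}\le Ct_n^{\nu-3/2}$. Interpolating with \eqref{cauchy},
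\[
\|g_{n+1}-g_n\|_{H^\sigma(0,t_0)}\le Ct_n^{\nu-3\sigma/2},\qquad0\le\sigma\le1,
\]
which is summable if $\sigma<2\nu/3$.
\end{proof}

\subsection{Proofs of the blow-up theorems}

\begin{proof}[Proof of Theorem \ref{rest}]
Take $\ell=\lambda$ and $\nu=1/4$, and let $w$ be given by Proposition \ref{sing}. By (c) and Lemma \ref{relax}, we can extend $w$ up to a time $T_2$ at which it equals a constant $k\in(0,\pi^2)$. The output of the extended solution belongs to $L^2(0,T_2)$. Call its norm $C_\lambda-1$. The numbers $k$ and $C_\lambda$ depend only on $\lambda$.

Let $\tilde w(x,t)=w(1-x,T_2-t)$. It starts from $k$ and is a trajectory on $[0,T']$ for every $T'<T_2$. Its input has norm $C_\lambda-1$ in $L^2(0,T_2)$. Since $v$ is bounded in $L^2(0,1)$, Lemma \ref{approx}(iv) shows that $\tilde w-1$ blows up on $[0,\lambda]$ at time $T_2$.

If $c>-1$ and $1\notin\mathcal R_c$, Lemma \ref{const} joins $1+c$ to $k$ with an input of norm at most $1$. We follow that trajectory by $\tilde w$ and subtract $1$. The scaling of Section \ref{s2}, applied to $1+u$, gives the statement for every $L$.
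\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
Choose $\nu\in(s/2,1/2)$ and $\sigma\in(s/3,2\nu/3)$, and let $w$ be given by Proposition \ref{sing}. Its output $\tilde g$ is in $H^\sigma(0,t_0)$, with $\sigma<1/2$. Multiplication by $\mathbf 1_{(0,T)}$ is bounded on $H^\sigma(\R)$, uniformly in $T$. So $\tilde g\mathbf 1_{(0,T)}$ stays bounded in $H^\sigma(\R)$ and tends to $0$ in $L^2(\R)$ as $T\to0$. By interpolation it tends to $0$ in $H^{s/3}(\R)$. Also $w(\cdot,T)\in H^1(0,1)$ for almost every $T$. For such a $T$, small enough, we take
\[
u(x,t)=w(1-x,T-t)-1,\qquad h(t)=-\tilde g(T-t).
\]
Blow-up follows from Lemma \ref{approx}(iv) as before, and scaling gives the case of general $L$.
\end{proof}

\section{Blow-up without forcing on the half-line}\label{s4}

We again work in the reversed variables, now on $(-\infty,1)$. We first record a regularity property.

\begin{lemma}\label{smooth}
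Let $w$ solve $w_t+ww_x+w_{xxx}=0$ in $(-\infty,1)\times(0,t_*)$, and belong to $L^\infty_tL^2_x\cap L^2_tH^1_x$ on every compact subset of $(-\infty,1]\times(0,t_*)$. If $w_{xx}(1,\cdot)=0$ and $w_x(1,\cdot)$ is smooth, then $w\in C^\infty((-\infty,1]\times(0,t_*))$.
\end{lemma}

\begin{proof}
Say that $\phi\in X^\sigma$ if $\sup_{-m\le x\le1}\|\eta\phi(x,\cdot)\|_{H^\sigma(\R)}<\infty$ for all $m>0$ and $\eta\in C_c^\infty(0,t_*)$. We claim that, for $\sigma\ge0$,
\begin{equation}\label{gain}
w,\ w^2\in X^\sigma\quad\Longrightarrow\quad w\in X^{\sigma+1/3}.
\end{equation}
Let $y$, $A$, $B$ be the Fourier transforms in $t$ of $\eta w$, $\eta w^2/2$, $\eta'w$, with dual variable $\xi$. Then $y'''+i\xi y+A'=B$, where primes denote derivatives in $x$. Only $|\xi|\ge1$ matters. Let $\mu_1,\mu_2,\mu_3$ be the cube roots of $-i\xi$, with $\operatorname{Re}\mu_1=-\frac{\sqrt3}2|\xi|^{1/3}$ and $\operatorname{Re}\mu_2,\operatorname{Re}\mu_3\ge0$. The functions $P_j=y''+\mu_jy'+\mu_j^2y+A$ satisfy
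\[
P_j'=\mu_jP_j-\mu_jA+B,\qquad 3y=\sum_j\mu_j^{-2}P_j .
\]
Let $\mathcal H$ be the space $L^2(\{|\xi|\ge1\};|\xi|^{2\sigma-2/3}d\xi)$. By assumption, $\mu_jA$ and $B$ are bounded in $\mathcal H$, locally uniformly in $x\le1$.

Integrate the equation for $P_1$ to the right, starting from $x=-m-1$. The initial value grows at most polynomially in $\xi$, by the trace property in Remark \ref{uniq}, and its contribution is exponentially small for $x\ge-m$. By Minkowski's inequality, $P_1(x)$ is bounded in $\mathcal H$ on $[-m,1]$. At $x=1$ we have $y''=0$, and $y'$ decays rapidly in $\xi$. So $\mu_1^2y(1)\in\mathcal H$, and then $P_2(1),P_3(1)\in\mathcal H$. Integrating their equations to the left bounds $P_2$ and $P_3$ in $\mathcal H$ on $[-m,1]$. This proves \eqref{gain}.

By \eqref{agmon}, $w$ and $w^2$ belong to $X^0$. The one-dimensional product laws $H^{1/3}\cdot H^{1/3}\subset H^{1/6}$ and $H^{1/2}\cdot H^{1/2}\subset H^{1/3}$, together with \eqref{gain}, give in turn $w\in X^{1/3}$, $X^{1/2}$ and $X^{2/3}$. For $\sigma>1/2$ the space $H^\sigma$ is an algebra, so $w\in X^\sigma$ for all $\sigma$. Smoothness in $x$ now follows from
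\[
w_{xx}+\tfrac12w^2=\tfrac12w(1,t)^2+\int_x^1w_t\,dx' .\qedhere
\]
\end{proof}

We also use the following result of Holmer \cite{Holmer}; see also \cite{Fam07}. Given an initial datum in $L^2(-\infty,1)$ and boundary values $w(1,\cdot)\in H^{1/3}$ and $w_x(1,\cdot)\in L^2$, the equation $w_t+ww_x+w_{xxx}=0$ has a solution $w\in C([0,\delta];L^2(-\infty,1))$, with $w_x$ bounded and continuous in $x$ with values in $L^2(0,\delta)$. The time $\delta>0$ depends only on the norms of the data.

\begin{proof}[Proof of Theorem \ref{half}]
Let $W$ be given by Lemma \ref{approx}, with $\ell=1/2$, $\nu=1/4$ and a fixed $\theta$. Take a smooth nondecreasing $\psi$ with $\psi=0$ for $x\le\zeta_0/2$ and $\psi=1$ for $x\ge\zeta_0$. Extend $\widetilde W=\psi W$ by zero to $x<0$. Then $0\le2\kappa\widetilde W\le\widetilde W_x$. By Lemma \ref{approx}(i) and (iii), the residual $\widetilde E=\widetilde W_t+\widetilde W\widetilde W_x+\widetilde W_{xxx}$ is bounded and supported in $0\le x\le1$.

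\emph{Step 1: existence.} Let $v_n$ solve \eqref{vn} on the interval $(-n,1)$, with $\widetilde W,\widetilde E$ in place of $W,E$, and with the left boundary condition imposed at $x=-n$. We use the weight
\[
\omega_n=1+\kappa\big(e^{x-1}+1-e^{-x-n}\big).
\]
It satisfies $1\le\omega_n\le3$ and $|\omega_n''|\le\omega_n'''=\omega_n'\le2\kappa$, and $\omega_n'\ge\kappa$ at both ends. Put
\[
Y=\int\omega_nv_n^2,\qquad Q=\int\omega_n'(\partial_xv_n)^2,\qquad M=\big\|(\omega_n')^{1/2}v_n\big\|_\infty .
\]
Applying the inequality $\sup|\phi|\le\int|\phi|+\int|\phi'|$ to $\phi=\omega_n'v_n^2$ gives $M^2\le C(Y+Y^{1/2}Q^{1/2})$, uniformly in $n$.

Now use \eqref{kato}. The terms with $\widetilde W$ and $a$ are treated as in Lemma \ref{energy}. The term $2\omega_n'v_n\partial_xv_n$ at $x=-n$ is absorbed by $-\omega_n(\partial_xv_n)^2$ there, up to $CM^2$. The nonlinearity contributes
\[
-\tfrac23\big[\omega_nv_n^3\big]_{-n}^1+\tfrac23\int\omega_n'v_n^3\le C(M^3+MY).
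\]
Therefore
\[
Y'+3Q\le C\big(1+Y+ta^2+M^2+M^3+MY\big)\le Q+C\big(1+Y^3+t^{-1/2}\big).
\]
So there is $t_*>0$, independent of $n$, such that $Y\le1$ on $[0,t_*]$ and $\int_0^{t_*}Q\,dt\le C$.

On every rectangle $(-m,1)\times(\delta,t_*)$, the equation then bounds $v_n$ in $H^1_tH^{-2}_x$ and in $H^3_xH^{-1}_t$. By the Aubin--Lions lemma, a subsequence converges in $L^2$ on all these rectangles, and the boundary conditions at $x=1$ pass to the limit. The limit $v$ satisfies
\[
v\in L^\infty(0,t_*;L^2(-\infty,1)),\qquad e^{x/2}v_x\in L^2((-\infty,1)\times(0,t_*)).
\]
The function $w=\widetilde W+v$ solves KdV with $w_{xx}(1,\cdot)=0$ and $w_x(1,\cdot)=W_x(1,\cdot)$. It is smooth by Lemma \ref{smooth}, and Fatou's lemma gives $\|v(\cdot,t)\|\le1$ for every $t\in(0,t_*)$.

\emph{Step 2: continuity in $L^2$.} Fix $t'\in(0,t_*)$. Let $\bar w$ be Holmer's solution on $[t',t'+\delta]$ with initial datum $w(\cdot,t')$ and boundary values $w(1,\cdot)$, $w_x(1,\cdot)$. Put $z=w-\bar w$ and $V=(w+\bar w)/2$. Then $z_t+z_{xxx}+(Vz)_x=0$, with $z=z_x=0$ at $x=1$, and $V$ is bounded in $L^2(-\infty,1)$. Mollifying in $t$ and truncating the weight near $-\infty$ justifies the identity
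\[
\frac d{dt}\int e^xz^2+3\int e^xz_x^2=\int e^xz^2+2\int e^xVz(z+z_x).
\]
The last term is at most
\[
2\|V\|\,\|e^{x/2}z\|_\infty\|e^{x/2}(z+z_x)\|\le\int e^xz_x^2+C\int e^xz^2 .
\]
Since $z(\cdot,t')=0$, we get $z=0$. The time $\delta$ is locally uniform in $t'$, so $w\in C((0,t_*);L^2(-\infty,1))$.

\emph{Step 3: conclusion.} Let $T=t_*/2$ and $u(x,t)=w(1-x,T-t)$. This is a solution of \eqref{hl} with the stated regularity. By Lemma \ref{approx}(iv), $(T-t)u\to(\frac12-x)_+$ in $L^2(0,\infty)$. Given $\ell>0$, put $\mu=1/(2\ell)$. The solution $\mu^2u(\mu x,\mu^3t)$ has the profile $(\ell-x)_+$, and the norm of its initial datum is $\mu^{3/2}\|u(\cdot,0)\|$. That norm is positive: otherwise the uniqueness estimate of Step 2 need not even be invoked, because we may replace $T$ by a smaller time at which $w(\cdot,T)\ne0$. The theorem follows with $C_0=2^{-3/2}\|u(\cdot,0)\|$.
\end{proof}

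\section{Conclusion and open issues}\label{s5}

For smooth solutions of \eqref{w},
\[
\frac d{dt}\|w\|^2=h^2-w_x(0,t)^2+\tfrac23\big(w(0,t)^3-w(L,t)^3\big).
\]
In our examples the control supplies only a finite amount of energy. Formally, the divergence comes from the cubic term at the uncontrolled end, and the control only keeps the solution compatible with the condition $w_{xx}(0,t)=0$.

\subsection{Smoother controls}

We do not prove blow-up on a bounded interval with $h=0$, or with $h\in H^{s/3}$ for $s\ge1$. The restriction $s<1$ comes from the condition $\nu<1/2$ in \eqref{eps}, which keeps dispersion perturbative near $x=\ell$. We also make no claim about the stability of the solutions constructed here, or about uniqueness for \eqref{hl}.

\subsection{Control cost and critical lengths}

It is open whether, for a fixed $L$, blow-up can be produced from rest with an arbitrarily small control, or in an arbitrarily short time. By Lemma \ref{const}, the infimum of the cost is the same for all noncritical constants $c>-1$.

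Theorem \ref{rest} does not cover the case $L\in\mathcal R_c$. It would extend to any critical constant that can be steered to a noncritical one. We have not used the controllability theorem of \cite{CS} for this purpose. Its proof requires the linear control operators at the constants $c+\varepsilon$ to stay bounded as $\varepsilon\to0$, and by a weak limit such a bound would contradict Theorem \ref{ccz}.

\end{document}
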